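# Tabular Models Can Need a Tower of Exponentials to Learn From Verifier Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long does it take to teach a model to convince a verifier, when the only feedback is the verifier's decision? Amit, Goldwasser, Paradise and Rothblum proposed *Reinforcement Learning from Verifier Feedback* (RLVF) for training Self-Proving models, and left its convergence open. We study tabular softmax models, which can approximate every prover, and show that the worst-case number of iterations is a *tower of exponentials*. Suppose that the prover sends $C$ tokens, the verifier tosses $\rho$ coins, and the goal is Verifiability $1-\varepsilon$ for a fixed $\varepsilon\le 1/4$. For some verifiers, the tower has height at least $\min\{C,(1-2\varepsilon)2^\rho\}-O(\log C)$ at every learning rate in $(0,1]$. For all verifiers, a suitably small learning rate achieves height $\min\{C,2^\rho\}$ plus a term of the order of the iterated logarithm of the instance size. Height $\Omega(C)$ can be necessary even when the soundness error is exponentially small. For other verifiers, it is necessary even when the base model already generates the honest proof with constant probability.

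## 1 Introduction

Carol wants a model whose answers she can check. She writes a verification algorithm and proves that it accepts a wrong answer only with tiny probability. She then lets the model interact with the verifier, and reinforces every accepted transcript. She expects training to be slow, since the model must first stumble upon a valid proof. But there are only $2^C$ binary proofs of length $C$. Can training be much slower than trying them all?

Carol's procedure is the RLVF algorithm of Amit et al. (2024). They show that its expected step is the gradient of *Verifiability*, the probability that the verifier accepts. They suggest using it to amplify a base model obtained by Transcript Learning (TL), and they ask for an analysis of its convergence (their Section 4.2 and Remark 5.2).

We determine how good a general convergence theorem can be. We work with tabular softmax models, so that lack of expressive power plays no role. Write $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. We prove three things.

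- **RLVF has no elementary bound on its running time** (Theorem 4.3). For a verifier with soundness error $2^{-\Omega(C)}$, training from scratch needs more than $\mathrm{tow}(\lfloor C/2\rfloor)$ iterations. This holds for every schedule of learning rates in $[0,1]$.
- **A base model does not remove the tower** (Theorem 4.5). For a verifier with soundness error $1/2$, the same bound holds after TL has reached a small constant correctness. For a perfectly sound verifier, a tower of height $\Omega(C)$ can be needed to improve substantially on a base model that is honest 99% of the time.
- **A tower always suffices** (Theorem 5.1). With a small enough learning rate, RLVF converges for every verifier. The height of the tower is essentially at most $\min\{C,2^\rho\}$, which nearly matches the lower bound. In the worst case, each additional coin roughly doubles the height, until the height reaches the length of the proof.

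The mechanism is as follows. Suppose that at some position a wrong token is accepted more often than the model's current attempt at the honest continuation. RLVF then tries the honest continuation only about $\log t$ times in $t$ visits. That continuation is trained only when it is tried. If it needs $T$ trials, the position above it needs $e^{\Omega(T)}$ visits, and this can happen again at each token.

## 2 Related Work

**Self-Proving models.** Amit et al. (2024) bound the sample complexity of TL under concavity and Lipschitz assumptions. For RLVF they prove that the gradient estimate is unbiased (their Lemma 4.3). This is the only result of theirs that we use.

**Convergence of policy gradient.** RLVF is REINFORCE (Williams, 1992) with the verifier's decision as the reward. For tabular softmax policies with exact gradients, Agarwal et al. (2021) prove asymptotic convergence. Mei et al. (2020) prove an $O(1/t)$ rate whose constant depends on the trajectory. Both assume that episodes start from every state with positive probability, whereas an interaction with a verifier always starts at its beginning. Robertson et al. (2025) prove almost sure convergence of REINFORCE in finite-horizon problems at any constant learning rate. Our upper bound is explicit in the parameters of the proof system. Like Mei et al., we use a Łojasiewicz-type inequality; ours comes from counting the verifier's coins.

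**Lower bounds for policy gradient.** The closest work is by Li et al. (2023). They construct discounted problems with state space $S$ and effective horizon $h$ on which softmax policy gradient needs $|S|^{2^{\Omega(h)}}$ iterations. This doubly exponential dependence on the horizon is the largest we know of. Their bound holds even with uniformly random starting states, while ours exploits the absence of such restarts.

Our construction is a combination lock with misleading rewards, a familiar test of exploration (Misra et al., 2020; Agarwal et al., 2020). The observation that on-policy updates starve rarely visited states appears in Laroche and Tachet des Combes (2021). The new points here are that this delay compounds into a tower, and that communication and randomness determine its height.

**Theory of verifiable rewards.** Mousavi-Hosseini and Erdogdu (2026) study linear autoregressive models rewarded for an exactly correct response. Under a margin condition, they show that a variant of policy gradient is efficient where the base model gives that response non-negligible probability, and can need exponentially many queries elsewhere. Barzilai et al. (2026) study when compositional tasks can be learned from outcome rewards. Theorem 4.5 shows that, for RLVF with a randomized verifier, constant probability under the base model does not guarantee even elementary time.

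## 3 Defining the Setting

### 3.1 Preliminaries

We follow Definitions 3.2 and 3.4 of Amit et al. (2024). Fix a token set $\Sigma$, a ground truth $F^*$, and an input distribution $\mu$ with finite support. On input $x$, a prover sends an output $y$ and then answers the queries of a verifier $V$, which finally accepts or rejects.

- *Completeness:* some deterministic honest prover outputs $F^*(x)$ and is always accepted.
- *Soundness error $s$:* no prover gets an incorrect output accepted with probability above $s$.

The prover sends at most $C\ge1$ tokens, including $y$. The verifier tosses $\rho$ fair coins, which may be private. The history determines whose turn it is. If the decision is required to be a function of the transcript, the verifier can reveal its coins at the end; this affects nothing below.

Let $\mathrm{ver}_x(\theta)$ be the probability that $V$ accepts the model $P_\theta$ on input $x$. The *Verifiability* is $\mathrm{ver}(\theta)=\mathbb E_{x\sim\mu}\,\mathrm{ver}_x(\theta)$.

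We write $\exp^{(h)}$ for the $h$-fold iterate of $\exp$, and $\log^*W$ for the least $h$ with $\mathrm{tow}(h)\ge W$.

### 3.2 Tabular Models and Their Training

A *context* is an input together with a partial transcript after which the prover sends a token.

**Definition 3.1 (Tabular model).** The tabular model has a parameter $\theta_{z,\sigma}$ for each context $z$ and token $\sigma$. In context $z$, it sends $\sigma$ with probability $p_\theta(\sigma\mid z)\propto e^{\theta_{z,\sigma}}$.

All models below are tabular unless stated otherwise. The *score* of a transcript is $g=\sum\nabla_\theta\ln p_\theta(\sigma\mid z)$, summed over the prover's tokens and their contexts.

> **RLVF** (Amit al., 2024, Algorithm 2). Start from $\theta_0$. For $i=0,\dots,N-1$, sample $x\sim\mu$ and run $P_{\theta_i}$ with $V$. If $V$ accepts, set $\theta_{i+1}=\theta_i+\lambda_i g$. Otherwise set $\theta_{i+1}=\theta_i$. Output $\bar\theta=\frac1N\sum_{i=1}^N\theta_i$.

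The original algorithm uses a constant rate $\lambda\in(0,1)$, as does our upper bound. Our lower bounds allow any rates $\lambda_i\in[0,1]$ chosen as a function of earlier iterations.

TL (their Algorithm 1) starts from zero and samples transcripts of the honest prover. It adds $\lambda a g$ to the parameters, where $a$ is the product of the model's probabilities for the honest tokens. It also outputs the average of its iterates.

## 4 Lower Bounds for RLVF

Throughout this section, $\Sigma=\{0,1\}$.

### 4.1 The Staircase Test

**Definition 4.1 (Staircase).** Fix a target string of $k+m$ bits and numbers $0<s_1<\dots<s_k<1$. The first $k$ positions are *gates*, numbered $k,k-1,\dots,1$ in the order in which they are generated. The last $m$ positions form the *lock*. The *staircase test* accepts a string of $k+m$ bits with probability

- $1$, if it equals the target;
- $s_j$, if its first error is at gate $j$;
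- $0$, if its first error is in the lock.

A verifier *ends in a staircase on input $x$* if there is a context $z_0$ for $x$ with the following property. The verifier rejects all transcripts on $x$ that avoid $z_0$. It decides the others by applying the test, with fresh coins, to the next $k+m$ prover tokens.

Each position has one context in which no error has yet been made. The *odds* of the position are $p/(1-p)$, where $p$ is the probability of the correct token in that context.

**Lemma 4.2 (Staircases are slow).** *For all $\gamma,\delta\in(0,1)$ there is an integer $c=c(\gamma,\delta)$ for which the following holds. Suppose that $V$ ends in a staircase on $x$, and that $s_0>0$, $\omega\ge1$ and $\omega'>0$ satisfy:*

1. *$s_{j-1}\le(1-\gamma2^{-j})s_j$ for $j=1,\dots,k$.*
2. *Under $\theta_0$, the gates have odds in $[1,\omega]$, and the lock positions have odds at most $\omega'$.*
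3. *$m\ge(\omega'+c\omega)\ln(1/s_0)$.*

*Run RLVF with $\sum_{i<N}\lambda_i\le\mathrm{tow}(k)$. With probability at least $1-\delta$, every $\theta$ in the convex hull of $\theta_0,\dots,\theta_N$ has $\mathrm{ver}_x(\theta)\le s_k$ and generates the target with probability at most $s_0$.*

The proof is in Appendix A.1. The condition on the rates holds whenever $N\le\mathrm{tow}(k)$. The conclusion covers both the averaged output and every individual iterate.

### 4.2 Training From Scratch

**Theorem 4.3.** *For every $\delta\in(0,1)$ there is a constant $c_1$ for which the following holds. Let $1\le k\le\min\{C-c_1\rho,\ 2^\rho-2\}$, and let $F^*$ be a polynomial-time function with outputs in $\{0,1\}^C$. There is a verifier for $F^*$ that receives only the output, tosses $\rho$ coins, has soundness error $s=(k+1)2^{-\rho}$, and satisfies the following.*

*Run RLVF from $\theta_0=0$ for $N\le\mathrm{tow}(k)$ iterations. For each input $x$, with probability at least $1-\delta$,*
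$$\mathrm{ver}_x(\bar\theta)\le s\qquad\text{and}\qquad \Pr_{y\sim P_{\bar\theta}(x)}[y=F^*(x)]\le2^{-\rho}.$$
*In particular, $\mathbb E\,\mathrm{ver}(\bar\theta)\le s+\delta$ for every $\mu$.*

This theorem and the next are proved in Appendix A.2.

**Remark 4.4 (A tiny soundness error is enough).** For large $C$, take $k=\lfloor C/2\rfloor$ and $\rho=\lfloor C/(2c_1)\rfloor$. On every output, the verifier then agrees with the exact test "$y=F^*(x)$" except with probability $2^{-\Omega(C)}$.

Under the exact test, each accepted transcript raises the odds of every position by at least $\lambda$. On a single input, the iterates therefore reach Verifiability $1-\varepsilon$ after $O(2^CC/(\lambda\varepsilon))$ steps in expectation. An exponentially small change to the verifier turns one exponential into $\lfloor C/2\rfloor$ of them.

### 4.3 Training From a Base Model

One might hope that the difficulty lies only in finding the honest proof for the first time. The next theorem rules this out.

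**Theorem 4.5.** *Fix $\delta\in(0,1)$.*

*(a) There is a constant $a_0>0$ such that, for all $C\ge2$, every polynomial-time $F^*$ with outputs in $\{0,1\}^C$ has a verifier with $C$ prover tokens, soundness error $1/2$, and the following property. Let $\theta_0$ be an output of TL, and let $x$ be an input on which $P_{\theta_0}$ is correct with probability at most $a_0$. After $N\le\mathrm{tow}(\lfloor C/2\rfloor)$ iterations of RLVF from $\theta_0$, we have $\mathrm{ver}_x(\bar\theta)\le1/2$ with probability at least $1-\delta$.*

*(b) Let $\varepsilon\le1/2$ be a power of two. There is a constant $\kappa>0$ such that, for all large $C$, every polynomial-time Boolean $F^*$ has a verifier with $C$ prover tokens and soundness error $0$, and a base model $\theta_0$, with the following property. On each input $x$, the base model generates the honest transcript with probability at least $1-\varepsilon$. Yet after $N\le\mathrm{tow}(\lfloor\kappa C\rfloor)$ iterations of RLVF, we have $\mathrm{ver}_x(\bar\theta)\le1-\varepsilon/16$ with probability at least $1-\delta$.*

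To interpret part (a), take a single input. The correctness of TL's output is continuous in $\lambda$. It tends to $2^{-C}$ as $\lambda\to0$, and to $1$ as $N\to\infty$. So for large $C$, TL can supply a base model whose correctness is exactly the constant $a_0$.

From this base model, each further TL update would raise all odds by at least $\lambda a_0$. Thus $O(C/(\lambda a_0\varepsilon))$ updates would reach Verifiability $1-\varepsilon$. Switching to RLVF replaces this linear cost by a tower.

**Remark 4.6 (Other verifiers).** The verifiers above recompute $F^*$, but this is only for simplicity. Take any deterministic verifier with exactly one accepted transcript per input, and append a staircase to it. The result has soundness error $0$, and Lemma 4.2 applies. One example is the Bézout verifier that Amit et al. use for $y=\gcd(x_0,x_1)$, with canonical binary encodings and the coefficient of $x_0$ restricted to $[0,x_1/y)$.

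## 5 Convergence of RLVF

We now show that the staircase is close to the worst case. Let $W$ be an upper bound on each of $16$, $|\Sigma|$, $C$, $2^\rho$, $e^{2\|\theta_0\|_\infty}$, $1/\varepsilon$, and the total number of possible histories over all inputs, including the final decisions. For a polynomial-time verifier on inputs of length $n$, with $\theta_0=0$, we have $\log^*W\le\log^*(n/\varepsilon)+O(1)$ for a suitable such $W$.

**Theorem 5.1.** *Let $V$ be any verifier as in Section 3.1, let $\varepsilon\in(0,1)$, and put $H=\min\{C,2^\rho\}$. For every $N\ge\exp^{(H+5)}(W)$, RLVF on the tabular model with learning rate $\lambda=\exp^{(H+3)}(W)/N$ satisfies*
$$\mathbb E\,\mathrm{ver}(\bar\theta)\ge1-\varepsilon.$$

The proof is in Appendices A.3 and A.4. It needs no concavity assumption, and it allows private coins and any number of rounds.

The coins enter because a deterministic prover is accepted with probability that is a multiple of $2^{-\rho}$. We show that, on each input, training can stall only near these values. A single recurrence then charges one exponential either to each such value or to each token.

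**Corollary 5.2.** *Fix $\varepsilon\in(0,1/4]$ and let $C\ge2$. Consider tabular RLVF from $\theta_0=0$ at the best constant learning rate, for verifiers with at most $C$ prover tokens and $\rho$ coins. Let $N$ be the least number of iterations that gives expected Verifiability $1-\varepsilon$. Every such verifier has*
$$\log^*N\le\min\{C,2^\rho\}+\log^*W+O(1),$$
*and some such verifier, on a single input with binary tokens, has*
$$\log^*N\ge\min\{C,(1-2\varepsilon)2^\rho\}-O_\varepsilon(\log C).$$

*Proof.* The first bound is Theorem 5.1. For the second, apply Theorem 4.3 with $\delta=\varepsilon/2$, with $\rho'=\min\{\rho,\lceil\log_2C\rceil+1\}$ coins, and with
$$k=\min\{C-\lceil c_1\rho'\rceil,\ \lfloor(1-2\varepsilon)2^{\rho'}\rfloor-1\}.$$
Then $s+\delta<1-\varepsilon$. If $\rho'<\rho$, then $(1-2\varepsilon)2^{\rho'}\ge C$, so in all cases $k$ has the claimed size. If $k<1$, the claim is trivial. ∎

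**Remark 5.3 (Exact gradients do not help).** Fix $\lambda N=\mathrm{tow}(k)$ and let $\lambda\to0$. By Lemma A.5, the iterates converge in probability to the gradient flow of Verifiability. The conclusion of Lemma 4.2 is a closed condition on $\theta$, so it holds for the flow up to time $\mathrm{tow}(k)$. The tower is therefore not caused by sampling noise.

## 6 Conclusion

With a tabular model and a small enough learning rate, verifier feedback alone yields a Self-Proving model. In the worst case it takes a tower of exponentials, whose height is roughly the smaller of the proof length and the number of coin sequences. Completeness and soundness do not prevent this, since they say nothing about how imperfect proofs are ranked against one another. An efficient convergence theorem for RLVF must restrict that ranking, restrict the model or its initialization further, or change the update.

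**Limitations.** Our hard verifiers are designed to be hard, and the constants are large. We make no claim about typical verifiers or about transformers. The lower bounds do not cover KL regularization or per-coordinate learning rates. The upper bound uses an extremely small learning rate, and we do not prove a matching bound for every fixed rate.

## A Formal Proofs

### A.1 Proof of Lemma 4.2

**Constants.** For $j\ge1$, put
$$\gamma_j=\gamma2^{-j},\qquad L_j=\frac8{\gamma_j}\ln\frac{2^j}\delta,\qquad Y_j=e^{Y_{j-1}}.$$
Choose $Y_0\ge1$, depending only on $\gamma$ and $\delta$, so that
$$Y_{j-1}\ge2e^{L_j}\quad\text{and}\quad Y_j\ge64/\gamma_{j+1}\qquad\text{for all }j\ge1.\tag{1}$$
This is possible because, with $Y_0=1$, the inequalities fail for only finitely many $j$. Let $c=\lceil32Y_0/\gamma_1\rceil+1$.

**Updates.** A transcript *reaches* a position if it passes through $z_0$ and makes no error before that position. The odds $o=p/(1-p)$ of a position change only when an accepted transcript reaches it. Write $\eta=2\lambda_i\le2$.

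- If the token at that position is correct, $\ln o$ increases by $\eta(1-p)$.
- If it is incorrect, $\ln o$ decreases by $\eta p$.

Since $e^u-1\le4u$ on $[0,2]$, the first update raises $o$ by at most $4\eta$. The second raises $1/o$ by at most $4\eta$.

Let $u_j(i)$ be the sum of $2\lambda_l$ over the iterations $l<i$ whose transcript is accepted and reaches gate $j$. Define $u_0(i)$ in the same way for the first lock position. Let $I$ be the first $i$ with
$$u_0(i)>8\omega Y_0/\gamma_1,$$
and let $I=\infty$ if there is none. This is a stopping time.

For $i<I$, all lock odds are at most $\omega'+4u_0(i)\le\omega'+c\omega-1$. Log-odds are linear in $\theta$, so this bound also holds for convex combinations of these iterates. By condition 3, any model obeying it passes the lock with conditional probability at most
$$\exp\big(-m/(\omega'+c\omega)\big)\le s_0.\tag{2}$$
Such a model generates the target with probability at most $s_0$, and is accepted with probability at most $s_k$. It remains to show that $I>N$ with probability at least $1-\delta$.

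**Lemma A.1 (One gate).** *For each $j\in\{1,\dots,k\}$, with probability at least $1-\delta2^{-j}$, all $i\le\min\{I,N\}$ satisfy*
$$u_{j-1}(i)\le\frac2{\gamma_j}\Big(\ln\big(1+4u_j(i)\big)+4\omega e^{L_j}\Big).$$

*Proof.* Let $U$ be the total increase and $D$ the total decrease of $\ln o$ at gate $j$ so far. Put $\alpha=\gamma_j/8$ and
$$M=\exp\big(\alpha((1+\gamma_j/2)U-D)\big).$$
We claim that $M$, stopped at $I$, is a supermartingale.

Condition on the past at an iteration $i<I$. Let $r$ be the probability of reaching gate $j$, and let $s'$ be the acceptance probability after a correct token there. The number $s'$ is a convex combination of $s_1,\dots,s_{j-1}$ and the probability of passing the lock. By (2) and condition 1, $s'\le s_{j-1}\le(1-\gamma_j)s_j$. The expected relative change of $M$ is
$$r\Big[ps'\big(e^{\alpha(1+\gamma_j/2)\eta(1-p)}-1\big)+(1-p)s_j\big(e^{-\alpha\eta p}-1\big)\Big].$$
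We have $e^u-1\le(1+3\alpha)u$ on $[0,3\alpha]$, and $e^{-u}-1\le-(1-\alpha)u$ on $[0,2\alpha]$. So the change is at most
$$r\alpha\eta p(1-p)s_j\big[(1-\gamma_j)(1+\gamma_j/2)(1+3\alpha)-(1-\alpha)\big].$$
The bracket is at most $4\alpha-\gamma_j/2=0$, which proves the claim.

By the maximal inequality for nonnegative supermartingales, $(1+\gamma_j/2)U-D\le L_j$ up to time $\min\{I,N\}$, except with probability $e^{-\alpha L_j}=\delta2^{-j}$. On this event,
$$o\le\omega e^{L_j}e^{-\gamma_jU/2}.\tag{3}$$

The iterations counted by $u_{j-1}$ are the accepted ones that reach gate $j$ and send the correct token there. Each raises $U$ by some $\Delta\le2$, and raises $u_{j-1}$ by $\eta=\Delta(1+o)$. Using (3) and comparing the sum with an integral,
$$u_{j-1}\le U+\omega e^{L_j}e^{\gamma_j}\int_0^\infty e^{-\gamma_ju/2}\,du\le U+\frac{4\omega e^{L_j}}{\gamma_j}.$$
The initial odds are at least $1$, so $1/o\le1+4u_j$. Together with (3), this gives
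$$U\le\frac2{\gamma_j}\Big(\ln(1+4u_j)+\ln(\omega e^{L_j})\Big).$$
The last two displays imply the lemma. ∎

**Stacking the gates.** With probability at least $1-\delta$, the conclusion of Lemma A.1 holds for all gates. Suppose that it does, and that $I\le N$. We show by induction that
$$u_j(I)\ge8\omega Y_j/\gamma_{j+1}\qquad(0\le j\le k).$$
For $j=0$ this follows from the definition of $I$. Given the bound for $j-1$, Lemma A.1 and (1) yield
$$\ln(1+4u_j(I))\ge4\omega Y_{j-1}-4\omega e^{L_j}\ge2\omega Y_{j-1}.$$
By Bernoulli's inequality and (1),
$$4u_j(I)\ge Y_j^{2\omega}-1\ge\omega(Y_j^2-1)\ge\omega Y_j^2/2\ge32\omega Y_j/\gamma_{j+1}.$$
This completes the induction. It follows that $2\sum_{i<N}\lambda_i\ge u_k(I)>2\,\mathrm{tow}(k)$, contrary to the hypothesis. Hence $I>N$. ∎

### A.2 Proofs of Theorems 4.3 and 4.5

*Proof of Theorem 4.3.* Apply the staircase test to the output, with target $F^*(x)$, lock length $m=C-k$, and $s_j=(j+1)2^{-\rho}$ for $0\le j\le k$. Outputs of other lengths are rejected. This uses $\rho$ coins, is complete, and has soundness error $s_k$.

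We have $s_{j-1}/s_j=1-1/(j+1)$, so condition 1 of Lemma 4.2 holds with $\gamma=1/2$. Condition 2 holds with $\omega=\omega'=1$. Since $\ln(1/s_0)\le\rho$, condition 3 holds with $c_1=c(1/2,\delta)+1$. ∎

*Proof of Theorem 4.5(a).* Apply the test to the output, with target $F^*(x)$, with $k=\lfloor C/2\rfloor$, and with $s_j=\frac12-2^{-j-2}$. Then $s_0=1/4$, and condition 1 holds with $\gamma=1/2$. Let $c=c(1/2,\delta)$ and $a_0=16^{-(c+1)}$.

TL starts from zero and updates all $C$ positions for input $x$ identically. In its output they therefore have the same odds $\omega\ge1$. The correctness on $x$ is $(1+1/\omega)^{-C}\ge e^{-C/\omega}$, so $\omega\le C/\ln(1/a_0)$. With $\omega'=\omega$, we obtain
$$(\omega'+c\omega)\ln4\le C/2\le m.$$
Lemma 4.2 applies. ∎

*Proof of Theorem 4.5(b).* The verifier rejects an incorrect output bit. After a correct one, it applies a staircase test with the all-ones target to a proof of $C-1$ bits. Take
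$$s_j=1-\tfrac\varepsilon{16}(1+2^{-j}),\qquad\gamma=\tfrac\varepsilon{16},\qquad c=c(\gamma,\delta),\qquad k=\left\lfloor\tfrac{C-1}{c+1}\right\rfloor.$$
Condition 1 holds, and $m=C-1-k\ge ck$.

Give the correct output bit odds $3/\varepsilon$, each gate odds $\omega=3k/\varepsilon$, and each lock position odds $\omega'=3m/\varepsilon$. By a union bound, the base model makes an error with probability at most $\varepsilon$. Since $\ln(1/s_0)\le\varepsilon/7$,
$$(\omega'+c\omega)\ln(1/s_0)\le(3m+3ck)/7\le m.$$
Lemma 4.2 applies, and we may take $\kappa=1/(2c+2)$. ∎

### A.3 Convergence of the Gradient Flow

Fix an input and view the possible histories as a tree. A *prover node* has one child for each token. Consecutive verifier actions, including the decision, are merged into one move from a *verifier node*. The leaves are labelled accept or reject.

Let $n_z\in\{1,\dots,2^\rho\}$ be the number of coin sequences consistent with node $z$. Write $\pi_b$ for the probability of moving from $z$ to its child $b$. At a verifier node, $\pi_b=n_b/n_z$. At a prover node, $\pi_b$ is a softmax probability and $n_b=n_z$.

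Let $v_z(\theta)$ be the acceptance probability from $z$, so that $v_z=\sum_b\pi_bv_b$. Run the flow $\dot\theta=\nabla v_z$ from $\theta_0$, and let $f_z(t)$ be the value of $v_z$ at time $t$. Then $f_z'=\|\nabla v_z\|_2^2\ge0$.

In this flow, the parameters in the subtree of a child $b$ obey $\dot\theta=\pi_b\nabla v_b$. They therefore follow the flow of $v_b$ on a slower clock:
$$v_b=f_b(\tau_b(t)),\qquad\tau_b(t)=\int_0^t\pi_b(u)\,du.\tag{4}$$
If $z$ is a prover node, its own logits obey
$$\dot\theta_{z,b}=\pi_b(v_b-v_z).\tag{5}$$

**Lemma A.2 (Where training can stall).** *Let $n=n_z$. For every $\theta$ and every integer $j$,*
$$\|\nabla v_z\|_1\ge\Big(v_z-\frac jn\Big)\Big(\frac{j+1}n-v_z\Big).$$

*Proof.* Draw a deterministic strategy by sampling one token independently in each context. Let $\xi_z$ be its acceptance probability from $z$. Then $\mathbb E\xi_z=v_z$, and $\xi_z$ is a multiple of $1/n$. Hence $(\xi_z-j/n)(\xi_z-(j+1)/n)\ge0$. Taking expectations shows that the right side of the lemma is at most $\operatorname{Var}\xi_z$.

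We prove $\operatorname{Var}\xi_z\le\|\nabla v_z\|_1$ by induction from the leaves, where both sides vanish. At a verifier node, independence gives
$$\operatorname{Var}\xi_z=\sum_b\pi_b^2\operatorname{Var}\xi_b\le\sum_b\pi_b\|\nabla v_b\|_1=\|\nabla v_z\|_1.$$
At a prover node, the law of total variance gives
$$\operatorname{Var}\xi_z=\sum_b\pi_b\big(\operatorname{Var}\xi_b+(v_b-v_z)^2\big)\le\sum_b\pi_b\big(\|\nabla v_b\|_1+|v_b-v_z|\big)=\|\nabla v_z\|_1.\qquad∎$$

**Lemma A.3 (One token).** *Let $z$ be a prover node with a child $a$. Let $n=n_z$, let $0\le j<n$ be an integer, and let $T,Q\ge W$. Suppose that, for all $\tau>0$,*
$$f_a(\tau)\ge\frac jn-\frac T\tau\qquad\text{and}\qquad f_a(\tau)\ge\frac{j+1}n-\frac Q\tau.$$
*Then $f_z(t)\ge(j+1)/n-Q^{5T^2}/t$ for all $t>0$.*

*Proof.* Write $\theta_b$ for the logits at $z$, and let $d=|\Sigma|$. By (5), the sum of these logits is constant. Shift them so that it is zero, which does not affect the dynamics. Initially, $e^{-\theta_b}\le W$ for every $b$. Define
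$$Z=\sum_be^{\theta_b},\qquad S(t)=W+\int_0^t\frac{du}{Z(u)}.$$

*Step 1: $S$ grows at least polynomially.* By (5), $\frac d{dt}e^{-\theta_b}\le1/Z$, so $e^{-\theta_b}\le S$ for all $b$. The logits sum to zero, so $e^{\theta_b}\le S^{d-1}$ and $Z\le dS^{d-1}$. Thus $(S^d)'\ge1$, and
$$t<S(t)^d.\tag{6}$$

*Step 2: $S$ is bounded until $f_z$ passes $j/n$.* Put $\tau_1=4nQ\le Q^3$. Suppose that $f_z(t)\le j/n+1/\tau_1$. By monotonicity, the same holds at all earlier times. Parametrize these times by $\tau=\tau_a$. By (4) and (5), $d\theta_a/d\tau=f_a(\tau)-v_z$, so
$$\frac{d\theta_a}{d\tau}\ge\begin{cases}-\min\{1,T/\tau\}-1/\tau_1&\text{if }\tau\le\tau_1,\\[2pt]1/(2n)&\text{if }\tau>\tau_1.\end{cases}$$
Integrating gives
$$e^{-\theta_a}\le We^2\tau_1^T\exp\big(-\max\{0,\tau-\tau_1\}/(2n)\big).$$
Since $dS=e^{-\theta_a}\,d\tau$, we obtain
$$S(t)\le W+We^2\tau_1^T(\tau_1+2n)\le16W\tau_1^{T+1}\le Q^{4T}.$$
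By (6) and $d\le T$, this forces $t<t_1:=Q^{4T^2}$. Therefore $f_z(t)>j/n+1/\tau_1$ for all $t\ge t_1$.

*Step 3: approaching $(j+1)/n$.* Let $\Delta(t)=(j+1)/n-f_z(t)$. There are at most $W$ parameters. So while $t\ge t_1$ and $\Delta>0$, Lemma A.2 and the Cauchy–Schwarz inequality give
$$\Delta'\le-\Delta^2/(W\tau_1^2).$$
Hence $\Delta(t)\le W\tau_1^2/(t-t_1)\le2W\tau_1^2/t$ for $t\ge2t_1$. For smaller $t$, we have $\Delta(t)\le1\le2t_1/t$. Both numerators are at most $Q^{5T^2}$. ∎

**Lemma A.4 (The flow converges).** *The flow $\dot\theta=\nabla\mathrm{ver}(\theta)$ from $\theta_0$ satisfies $1-\mathrm{ver}(\theta(t))\le T^*/t$ for all $t>0$, where $T^*=\exp^{(H+2)}(W)$.*

*Proof.* Call a node *honest* if it can be reached by the honest prover. Let $\Theta_{h,j}\in[W,\infty]$ be least such that
$$f_z(t)\ge\min\{1,j/n_z\}-\Theta_{h,j}/t$$
for all $t>0$ and all honest nodes $z$ preceded by at least $C-h$ prover tokens. These numbers are nondecreasing in $h$ and $j$. Clearly $\Theta_{h,0}=W$, and completeness gives $\Theta_{0,j}=W$.

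Let $h\ge1$, and put $T=\Theta_{h-1,j}$ and $Q=\Theta_{h-1,j+1}$. These are finite by induction on $h$, using (7) below. Consider an honest prover node preceded by at least $C-h$ prover tokens. Apply Lemma A.3 to its honest child, with $\min\{j,n_z-1\}$ in place of $j$. This gives
$$f_z(t)\ge\min\{1,(j+1)/n_z\}-Q^{5T^2}/t.$$
Honest leaves have value $1$, so they satisfy the same bound.

At an honest verifier node, (4) gives $f_z(t)=\sum_b\pi_bf_b(\pi_bt)$. There are at most $W$ children, all of them honest prover nodes or leaves. Moreover,
$$\sum_b\min\{n_b,j+1\}\ge\min\{n_z,j+1\}.$$
So the bound holds here too, with numerator $WQ^{5T^2}\le Q^{T^3}$. We have shown that
$$\ln\Theta_{h,j+1}\le\Theta_{h-1,j}^3\,\ln\Theta_{h-1,j+1}.\tag{7}$$

Let $K=2^\rho$ and $\phi(u)=\exp(u^{4C})$. We use (7) in two ways.

- By monotonicity in $j$, it gives $\Theta_{h,K}\le\phi(\Theta_{h-1,K})$.
- Iterated over $h$, it gives $\ln\Theta_{C,j+1}\le\Theta_{C,j}^{3C}\ln W$, and hence $\Theta_{C,j+1}\le\phi(\Theta_{C,j})$.

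Together these yield $\Theta_{C,K}\le\phi^{(H)}(W)$. For $u\ge W$ we have $\phi(u)^{8C}\le\exp(u^{8C})$. Therefore
$$W\phi^{(H)}(W)\le\big(\phi^{(H)}(W)\big)^{8C}\le\exp^{(H)}(W^{8C})\le T^*.$$
Finally, in the flow of $\mathrm{ver}$, the tree of input $x$ runs on the clock $\mu(x)t$. It contributes at most $\phi^{(H)}(W)/t$ to $1-\mathrm{ver}$, and there are at most $W$ inputs. ∎

### A.4 Proof of Theorem 5.1

A transcript visits each context at most once, so its score has Euclidean norm at most $G=\sqrt{2C}$. Let $\mathrm{Acc}$ be the indicator of acceptance. By Lemma 4.3 of Amit et al. (2024), $\nabla\mathrm{ver}=\mathbb E[\mathrm{Acc}\cdot g]$. Since $\mathbb Eg=0$, this also equals $-\mathbb E[(1-\mathrm{Acc})g]$, and so
$$\|\nabla\mathrm{ver}\|\le G(1-\mathrm{ver})\le G.\tag{8}$$
The Hessian of $\mathrm{ver}$ is $\mathbb E[\mathrm{Acc}\,(gg^\top+\nabla g)]$. The matrix $\nabla g$ is block diagonal with blocks of norm at most $1$. So the Hessian has norm at most $2C+1\le3C$.

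The next lemma is the standard comparison between stochastic gradient ascent and its flow.

**Lemma A.5.** *If RLVF runs at a constant rate $\lambda\le1$ and $t=\lambda N\ge1$, then for all $i\le N$,*
$$\mathbb E\|\theta_i-\theta(\lambda i)\|\le\sqrt\lambda\,e^{6Ct}.$$

*Proof.* Denote the left side by $e_i$. The errors of the gradient estimates are martingale differences with second moment at most $G^2$. During one time step, the gradient along the flow changes by at most $3CG\lambda$. Hence
$$e_i\le G\lambda\sqrt N+3CG\lambda^2N+3C\lambda\sum_{l<i}e_l.$$
The discrete Grönwall inequality gives
$$e_i\le\big(G\sqrt{\lambda t}+3CG\lambda t\big)e^{3Ct}\le\sqrt\lambda\,e^{6Ct}.\qquad∎$$

It remains to account for the averaging of the iterates. In Theorem 5.1, $t=\lambda N=e^{T^*}$. Let $\tilde\theta=\frac1t\int_0^t\theta(u)\,du$ and $v(u)=\mathrm{ver}(\theta(u))$. Then
$$\theta(t)-\tilde\theta=\frac1t\int_0^tu\,\dot\theta(u)\,du,\qquad\|\dot\theta\|^2=v'.$$
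The Cauchy–Schwarz inequality, integration by parts and Lemma A.4 give
$$\|\theta(t)-\tilde\theta\|^2\le\frac1t\int_0^tu^2v'(u)\,du\le\frac1t\int_0^t2u\,(1-v(u))\,du\le2T^*.$$
By (8), moving a distance $r$ multiplies $1-\mathrm{ver}$ by at most $e^{Gr}$. Thus
$$1-\mathrm{ver}(\tilde\theta)\le e^{2\sqrt{CT^*}}\,T^*e^{-T^*}\le\varepsilon/2,$$
where the last step uses $T^*\ge e^{e^W}$ and $W\ge\max\{16,C,1/\varepsilon\}$.

The flow has speed at most $G$, so $\frac1N\sum_{i=1}^N\theta(\lambda i)$ is within $\lambda G$ of $\tilde\theta$. By (8) and Lemma A.5,
$$\mathbb E\,|\mathrm{ver}(\bar\theta)-\mathrm{ver}(\tilde\theta)|\le G\big(\sqrt\lambda\,e^{6Ct}+\lambda G\big)\le\varepsilon/2,$$
because $N\ge\exp^{(2)}(t)$ gives $\lambda\le t\exp(-e^t)$. Adding the two errors proves Theorem 5.1. ∎
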